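\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,booktabs,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vf}{\bm{f}}
\newcommand{\vy}{\bm{y}}
\newcommand{\fu}{\bm{f}^{\mathrm{u}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fr}{\operatorname{frac}}

\title{\textbf{\Large Goemans' Unsplittable-Flow Conjecture Fails for\\ Every Load Allowance Below Three Halves}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goemans' conjecture asserted that a fractional single-source flow can be made unsplittable at no extra cost if every arc may carry an additional $D$ units, where $D$ is the largest demand. Rybin refuted it with an instance that needs $16D/15$, and Ge, Xie, Li, and Li characterized the counterexamples on his network. We show that no allowance below $3D/2$ is sufficient. Our instances are arborescences with one ancestor shortcut per terminal. Like Rybin's, they have two demand values, equal shortcut costs, and one arc that all shortcuts bypass. For instances with these properties, we determine the worst-case allowance exactly: it is $(1+\gamma/2)\cdot D$, where $\gamma$ is the distance from the total fractional share of the free paths up to the next integer. The constant $3/2$ is therefore sharp for this class. We also prove that planar networks need an allowance of at least $(3-\sqrt3)\cdot D>1.267D$, and that two-sided rounding needs at least $5D/4$ even without costs. All three lower bounds hold with demands whose ratios are arbitrarily close to one.
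\end{abstract}

\section{Introduction}

A supplier that serves many customers from one depot can compute a cheapest plan efficiently if orders may be divided among routes. If each order must travel in one piece, the plan has to be rounded, and some links need spare capacity. The single-source unsplittable flow problem asks how much spare capacity is enough.

Without costs, the answer is the largest demand $D$ \citep{DGG}. Goemans conjectured that $D$ remains enough when the rounded plan may not cost more than the fractional one. \citet{Rybin} disproved this with a seven-vertex instance found by ChatGPT. \citet{Ge} then explained the example. They viewed its network as an arborescence with shortcut arcs, and gave necessary and sufficient conditions on the demands and the fractional flow for this network to yield a counterexample. They also obtained thousands of counterexamples with up to five terminals from other arborescences.

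These results decide when the allowance $D$ fails, but not how far it must be raised. Rybin's instance is repaired by $16D/15$. The largest requirement of which we are aware is about $1.2825D$, and comes from computer-certified instances of \citet{Nikolenko}. In the other direction, $O(\log k)\cdot D$ suffices for $k$ terminals \citep{KS}.

We prove that the allowance cannot be less than $3D/2$. The construction is explicit, its verification needs no computation, and it stays inside the shortcut framework of \citet{Ge}. It also retains three special features of Rybin's instance: there are two demand values, every shortcut has the same full-demand cost, and one arc is bypassed by all shortcuts. For networks of any size that consist of a directed path with terminals attached and have these features, we prove a matching upper bound. Thus, we pass from one network and one allowance to the exact worst-case allowance on an infinite class that contains Rybin's instance.

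Two effects combine in the construction. First, the demand of a terminal multiplied by the number of arcs that its shortcut bypasses is the same for all terminals. The average overload of the path then depends only on how many terminals avoid their shortcuts. Since this number is an integer, cost preservation forces an average overload of almost $D/2$. Second, the two demands are so close that a short stretch of the network cannot distinguish them. This lets us arrange the fractional shares so that some arc always lies almost $D$ above the average.

We obtain two further bounds. The same instances show that keeping all loads within $\lambda\cdot D$ of their fractional values in both directions requires $\lambda\geq5/4$, regardless of cost. A second construction shows that cost preservation on planar networks requires $\lambda\geq3-\sqrt3$; there, $\lambda=2$ is known to suffice \citep{TVZ}.

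Section~\ref{sec:model} fixes the notation and reviews earlier work. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives the matching upper bound. Section~\ref{sec:planar} treats planar networks, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Problem formulation and preliminaries}\label{sec:model}

Let $\mathcal G=(\mathcal V,\mathcal A)$ be a directed graph with a source $s$ and terminals $t_1,\ldots,t_k$. Terminal $t_i$ has demand $d_i>0$, and $D=\max_i d_i$. Each arc $e$ has a unit cost $l_e\geq0$.

A \emph{fractional flow} $\vf$ distributes each demand $d_i$ over the directed $s$--$t_i$ paths. It is \emph{unsplittable} if it uses one path per terminal. We write $x_e$ for the total load of $\vf$ on $e$, and $c(\vf)=\sum_e l_e\cdot x_e$ for its cost. An \emph{instance} consists of the graph, the demands, the costs, and a fractional \emph{reference flow} $\vf$.

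\begin{definition}[Admissibility and threshold]
An unsplittable flow $\fu$ with loads $x^{\mathrm u}_e$ is \emph{$\lambda$-admissible} if $x_e^{\mathrm u}\leq x_e+\lambda\cdot D$ for all $e\in\mathcal A$. It is \emph{cost-preserving} if $c(\fu)\leq c(\vf)$. The \emph{threshold} $\lambda^*$ of the instance is the least $\lambda\geq0$ for which some unsplittable flow has both properties.
\end{definition}

The threshold is finite because routing every demand on a shortest path preserves cost. Goemans' conjecture is the statement that $\lambda^*\leq1$ for all instances. None of our proofs relies on the results reviewed next.

\subsection{Positive results}

A $1$-admissible unsplittable flow always exists \citep{DGG}. One has $\lambda^*\leq1$ when the demands form a chain under divisibility \citep{Skutella,MS} and when the digraph is series--parallel \citep{MSW}. Rounding each demand class separately therefore gives $\lambda^*\leq2$ whenever there are two demand values. Planar acyclic instances also satisfy $\lambda^*\leq2$ \citep{TVZ}. For general instances, \citet{KS} prove $\lambda^*=O(\log k)$. They also show that an allowance of $O(\log(1/\varepsilon))\cdot D$ suffices if the cost may grow by a factor $1+\varepsilon$.

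\subsection{Known counterexamples}\label{sec:known}

Rybin's network is a path $(s,u,v,w)$ with three terminals attached. Terminal $t_1$ is entered from $s$ and $v$, terminal $t_2$ from $s$ and $w$, and terminal $t_3$ from $u$ and $w$. Let $a,b,c$ be the reference flows on the longer paths to $t_1,t_2,t_3$. \citet[Theorem~4.2]{Ge} prove that some cost vector gives $\lambda^*>1$ if and only if
\[
\min\{d_1+d_2-a-b,\ d_1+d_3-a-b-c,\ d_2+d_3-b-c\}>D
\quad\text{and}\quad
\frac a{d_1}+\frac b{d_2}+\frac c{d_3}>1.
\]
Rybin's own instance has demands $(15,10,15)$ and $(a,b,c)=(5,4,5)$. The longer paths are free, each shorter path costs $30$ at full demand, and $\lambda^*=16/15$.

\citet{Nikolenko} reported thresholds of about $1.2825$ for interval instances with a common arc, and about $1.174$ for planar instances.\footnote{These two figures and their attribution are quoted from memory of informally circulated notes. We have not rechecked the certificates.} \citet{Afrasyab} realizes arbitrary loopless independence systems by load constraints; the odd-cycle family analyzed there has thresholds below one. Finally, \citet{MS} conjectured that, in acyclic digraphs without costs, one can achieve $|x^{\mathrm u}_e-x_e|\leq D$ on all arcs. This was disproved by \citet{BLRT}.

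\section{From Rybin's instance to the allowance $3/2$}\label{sec:lower}

We first describe the class of instances and state the main result (Section~\ref{sec:backbone}). We then give the construction (Section~\ref{sec:construction}) and locate the overloaded arc (Section~\ref{sec:overload}).

\subsection{Backbone instances}\label{sec:backbone}

\begin{definition}[Backbone instance]
The \emph{backbone} is a directed path starting at $s$. Each terminal $t_i$ is a sink outside the backbone and is assigned a nonempty interval $I_i$ of consecutive backbone arcs. Exactly two arcs enter $t_i$: a \emph{tree arc} from the last vertex of $I_i$, and a \emph{shortcut arc} from the first vertex of $I_i$. There are no other arcs.
\end{definition}

The backbone and the tree arcs form an arborescence, and the remaining arcs are ancestor shortcuts in the sense of \citet{Ge}. Terminal $t_i$ has exactly two paths: the \emph{tree path} $z_i$ and the \emph{shortcut path} $r_i$. The reference flow is determined by the \emph{shares} $\alpha_i\in[0,1]$, where $\alpha_i\cdot d_i$ is the flow on $z_i$. An unsplittable flow $\fu(\vy)$ is determined by a binary \emph{selection} $\vy$, where $y_i=1$ means that $t_i$ uses $z_i$. Let $K_i$ be the cost of sending $d_i$ units along $r_i$ minus the cost of sending them along $z_i$.

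The following observation is the starting point of \citet{Ge} as well.

\begin{lemma}\label{lem:basic}
For every selection $\vy$ and every backbone arc $e$, the excess $x^{\mathrm u}_e-x_e$ equals
\begin{equation}\label{eq:excess}
X_e(\vy)=\sum_{i:\,e\in I_i}d_i\cdot(y_i-\alpha_i).
\end{equation}
On all other arcs, the excess is at most $D$. Moreover, $c(\vf)-c(\fu(\vy))=\sum_iK_i\cdot(y_i-\alpha_i)$.
\end{lemma}

\begin{proof}
Rounding moves $d_i\cdot(y_i-\alpha_i)$ units from $r_i$ to $z_i$, which gives the cost formula. The arcs of $I_i$ lie on $z_i$ and not on $r_i$, while each other backbone arc lies on both paths or on neither. This gives \eqref{eq:excess}. An arc entering $t_i$ never carries more than $d_i$.
\end{proof}

We call the costs \emph{uniform} if the shortcut arc of each $t_i$ has unit cost $K/d_i$ for a common $K>0$ and all other arcs are free. In that case, $\fu(\vy)$ is cost-preserving exactly when the \emph{surplus}
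\[
N(\vy)=\sum_i(y_i-\alpha_i)
\]
is nonnegative. Define the \emph{rounding gap} of the instance by
\[
\gamma=\Big\lceil\sum_i\alpha_i\Big\rceil-\sum_i\alpha_i\in[0,1).
\]
Since $N(\vy)\in\gamma+\Z$, the usual integer rounding step \citep{Chvatal} shows that, under uniform costs,
\begin{equation}\label{eq:gap}
\fu(\vy)\text{ is cost-preserving}\quad\Longleftrightarrow\quad N(\vy)\geq\gamma.
\end{equation}

\begin{definition}[Rybin-type instance]
A backbone instance is of \emph{Rybin type} if some arc belongs to all intervals, the demands take at most two values, and the costs are uniform.
\end{definition}

Rybin's instance is of this type, with common arc $(u,v)$ and $K=30$. Our main result is the following.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ and every integer $q\geq2$, there is a Rybin-type instance with rounding gap $\gamma$, at most $2q^5$ terminals, and all demands in $\{q^3,q^3+1\}$, such that
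\[
\lambda^*\geq1+\frac\gamma2-\frac3q.
\]
In particular, $\gamma=1-1/q$ gives $\lambda^*\geq3/2-7/(2q)$. Hence, for every $\lambda<3/2$, some instance has no cost-preserving $\lambda$-admissible unsplittable flow.
\end{theorem}

\subsection{The construction}\label{sec:construction}

Set $L=q^3$ and $D=L+1$. The backbone consists of $2L$ consecutive \emph{blocks} of $q^2$ arcs each. We write $(j,h)$ for the arc in block $j\in\{1,\ldots,2L\}$ and \emph{slot} $h\in\{0,\ldots,q^2-1\}$, so that the arcs appear in lexicographic order.

The blocks are partitioned into $q^2$ \emph{groups}. Group $g\in\{0,\ldots,q^2-1\}$ consists of the $q$ \emph{upstream} blocks $gq+m$ and the $q$ \emph{downstream} blocks $L+gq+m$, where $m=1,\ldots,q$.

For blocks $j<j'$ and $\tau\in\{1,\ldots,q^2\}$, define the interval
\begin{equation}\label{eq:interval}
I(j,j',\tau)=\{(j,h):h\geq\tau\}\ \cup\ \{(j'',h):j<j''<j'\}\ \cup\ \{(j',h):h<\tau\}.
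\end{equation}
We call $j$ and $j'$ its \emph{end blocks}. For each slot $h$, this interval contains exactly one of the two arcs $(j,h)$ and $(j',h)$.

For each upstream block $j=gq+m$, we create the families of terminals in Table~\ref{tab:terminals}, with one terminal for each listed value of $\tau$. Families B and C are omitted when $m=q$. Consequently, both end blocks of each of these terminals lie in group $g$, and we say that the terminal \emph{belongs} to $g$.

\begin{table}[ht]
\centering
\caption{Terminals created for the upstream block $j=gq+m$.}\label{tab:terminals}
\smallskip
\begin{tabular}{@{}cccccc@{}}
\toprule
Family & Values of $\tau$ & Interval & Demand & Share & Total share\\
\midrule
A & $1,2,\ldots,q^2$ & $I(j,j+L,\tau)$ & $D$ & $1/q$ & $q$\\
B (if $m<q$) & $q,2q,\ldots,q^2$ & $I(j,j+L,\tau)$ & $D$ & $1-m/q$ & $q-m$\\
C (if $m<q$) & $q,2q,\ldots,q^2$ & $I(j,j+L+1,\tau)$ & $D-1$ & $m/q$ & $m$\\
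\bottomrule
\end{tabular}
\end{table}

We add one more terminal $t_0$, with demand $D$ and share $1-\gamma$, whose interval is the union of blocks $L+1,\ldots,2L$. The costs are uniform.

Every interval contains the arc $(L+1,0)$, so the instance is of Rybin type. Every family has an integer total share, so the rounding gap is $\gamma$. The number of terminals is $q^5+2q^3(q-1)+1\leq2q^5$.

\subsection{Locating an overloaded arc}\label{sec:overload}

Fix any selection $\vy$, and write $X_{j,h}=X_{(j,h)}(\vy)$ and $N=N(\vy)$. The first lemma computes the average excess.

\begin{lemma}\label{lem:average}
For every group $g$, the quantity
\[
\mu_g=\frac1{2q}\sum_{j\text{ in group }g}\frac{X_{j,h}}D
\]
does not depend on the slot $h$. The average of $\mu_g$ over the $q^2$ groups is $N/2$.
\end{lemma}

\begin{proof}
Consider a terminal other than $t_0$. Each block other than its end blocks is contained in its interval or disjoint from it. The two end blocks lie in one group and together contribute exactly one arc of each slot. Hence, the number of slot-$h$ arcs that the interval has in group $g$ does not depend on $h$. The same holds for $t_0$, and the first claim follows from \eqref{eq:excess}.

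Over the whole backbone, a terminal of demand $D$ has $L$ arcs of slot $h$ in its interval, and a terminal of demand $D-1$ has $L+1$. Since $D\cdot L=(D-1)\cdot(L+1)$, Equation~\eqref{eq:excess} gives
\[
\sum_{j=1}^{2L}X_{j,h}=D\cdot L\cdot N.
\]
Dividing by $2q\cdot q^2\cdot D=2L\cdot D$ proves the second claim.
\end{proof}

We may therefore evaluate each group at a slot of our choice. The second lemma shows that, up to a small error and modulo $D$, this choice sets the excess on all upstream blocks of the group and, independently, on all its downstream blocks.

\begin{lemma}\label{lem:residue}
For every group $g$, there are real numbers $\beta$ and $\beta'$ with the following property. For every slot $h=a+qb$ with $a,b\in\{0,\ldots,q-1\}$,
\begin{align*}
X_{j,h}/D&\in\beta-a/q+\Z+[-1/q,1/q]&&\text{for every upstream block $j$ of $g$},\\
X_{j,h}/D&\in\beta'+(a-b)/q+\Z+[-1/q,1/q]&&\text{for every downstream block $j$ of $g$}.
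\end{align*}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:residue}.
\end{proof}

\begin{proposition}\label{prop:spike}
For every selection $\vy$, the largest and smallest excesses on the backbone satisfy
\[
\max_e\frac{X_e(\vy)}D\geq\frac{N(\vy)}2+1-\frac3q
\quad\text{and}\quad
\min_e\frac{X_e(\vy)}D\leq\frac{N(\vy)}2-1+\frac3q.
\]
\end{proposition}

\begin{proof}
Let $M=\max_eX_e(\vy)/D$, and fix a group $g$. Choose $a$ so that $\beta-a/q$ is congruent modulo one to a number in $(M+1/q,M+2/q]$. Then choose $b$ so that $\beta'+(a-b)/q$ has the same property, and let $h=a+qb$. By Lemma~\ref{lem:residue}, every block $j$ of the group satisfies
\[
X_{j,h}/D=w+n+\eta
\quad\text{for some }w\in(M+1/q,M+2/q],\ n\in\Z,\ |\eta|\leq1/q.
\]
Here, $w+\eta>M\geq X_{j,h}/D$, so $n\leq-1$. Therefore, $X_{j,h}/D\leq M-1+3/q$ for all blocks of the group, and $\mu_g\leq M-1+3/q$. Averaging over the groups with Lemma~\ref{lem:average} gives $N/2\leq M-1+3/q$.

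For the second inequality, let $M'=\min_eX_e(\vy)/D$ and use the interval $[M'-2/q,M'-1/q)$ instead. Now $w+\eta<M'\leq X_{j,h}/D$, so $n\geq1$. Hence, $\mu_g\geq M'+1-3/q$ for every group, and $N/2\geq M'+1-3/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every unsplittable flow is of the form $\fu(\vy)$. If it is cost-preserving, then $N(\vy)\geq\gamma$ by \eqref{eq:gap}. Proposition~\ref{prop:spike} gives an arc with excess at least $(1+\gamma/2-3/q)\cdot D$.
\end{proof}

Forcing a deviation close to one by giving many quantities the same fractional part and a fixed sum is a classical device; compare the lower bounds for chairman assignment \citep{Tijdeman} and for the linear discrepancy of totally unimodular matrices \citep{Doerr}. With equal demands, it cannot give a threshold above one. The two demands $D$ and $D-1$ remove this limit. Their difference is negligible within a group, as Lemma~\ref{lem:residue} requires. Along the whole backbone, it exactly offsets the extra block covered by family C, as Lemma~\ref{lem:average} requires.

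Proposition~\ref{prop:spike} does not involve costs, so it also quantifies the failure of the conjecture of \citet{MS}.

\begin{corollary}\label{cor:two-sided}
For every $\lambda<5/4$, there is an acyclic instance with two demand values in which every unsplittable flow satisfies $|x^{\mathrm u}_e-x_e|>\lambda\cdot D$ on some arc.
\end{corollary}

\begin{proof}
Take $\gamma=1/2$ and $q$ with $5/4-3/q>\lambda$. Every selection has $N(\vy)\geq1/2$ or $N(\vy)\leq-1/2$. Apply the first or the second inequality of Proposition~\ref{prop:spike}, respectively.
\end{proof}

\section{When the allowance $3/2$ suffices}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} cannot be improved within its class, for any value of the rounding gap. The argument needs less than uniform costs. Say that an interval \emph{surrounds} another if it extends strictly beyond it at both ends.

\begin{theorem}\label{thm:upper}
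Consider a backbone instance with rounding gap $\gamma$, at most two demand values, and an arc that belongs to all intervals. Suppose that $K_i\geq K_j$ whenever $d_i=d_j$ and $I_j$ surrounds $I_i$. Then
\[
\lambda^*\leq1+\frac\gamma2.
\]
\end{theorem}

\begin{proof}[Proof sketch]
We first shift shares from surrounding intervals to surrounded intervals of the same demand. The terminals of each demand that remain fractional can then be ordered so that every backbone arc sees a prefix or a suffix. We round each of the two classes with one random offset. The offset bounds the error on all prefixes, and a reflection of it bounds the error on all suffixes. A suitable coupling of the two offsets keeps both sums at most $1+\gamma/2$. Appendix~\ref{app:upper} contains the full proof.
\end{proof}

Uniform costs satisfy the hypothesis on the $K_i$. Theorems~\ref{thm:lower} and~\ref{thm:upper} thus give an exact answer.

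\begin{corollary}\label{cor:exact}
For every $\gamma\in(0,1)$, the supremum of $\lambda^*$ over Rybin-type instances with rounding gap $\gamma$ is $1+\gamma/2$. If $\gamma=0$, then $\lambda^*\leq1$. All Rybin-type instances admit a cost-preserving $\lambda$-admissible unsplittable flow if and only if $\lambda\geq3/2$.
\end{corollary}

In the network of Section~\ref{sec:construction}, intervals with equal demands have equal lengths, so none surrounds another. Theorem~\ref{thm:upper} therefore also shows that no other choice of shares or costs raises its threshold to $3/2$.

\section{Planar networks}\label{sec:planar}

Rybin's network is planar, so it is natural to ask how large the threshold can be under this restriction. A \emph{ladder instance} is a backbone instance with backbone $(v_0,\ldots,v_{2n+1})$, where $v_0=s$, and terminals $t_0,\ldots,t_n$, in which $I_i$ runs from $v_i$ to $v_{n+1+i}$.

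Its graph is planar. Draw $v_0,\ldots,v_n$ and $v_{n+1},\ldots,v_{2n+1}$ from left to right on two parallel lines, and place $t_i$ on the rung between $v_i$ and $v_{n+1+i}$. The remaining arc $(v_n,v_{n+1})$ can be drawn in the outer face. By Lemma~\ref{lem:basic}, the excesses on the backbone are the prefix sums and the suffix sums of the sequence $d_i\cdot(y_i-\alpha_i)$.

\begin{theorem}\label{thm:planar}
For every $\lambda<3-\sqrt3$, there is a ladder instance with uniform costs and equal shares such that $\lambda^*>\lambda$. The ratio between its largest and smallest demands can be made arbitrarily close to one.
\end{theorem}

\begin{proof}[Proof sketch]
We take demands $1+\delta_i$ with small perturbations that sum to zero, and shares whose total slightly exceeds an integer $R$. A cost-preserving selection contains $R+1$ terminals. Let $G$ be the sum of their perturbations. The prefix and suffix constraints confine the position of each selected terminal to a window, which shrinks as $G$ grows. We choose the perturbations so that, for every possible $G$, the terminals in the windows belonging to steady accumulation have perturbations above $G/R$. This turns out to be incompatible with a total of $G$. Such perturbations can have mean zero when $\lambda<3-\sqrt3$. Appendix~\ref{app:planar} contains the full proof.
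\end{proof}

Together with the theorem of \citet{TVZ}, this places the optimal allowance for planar acyclic networks between $1.267D$ and $2D$.

\section{Conclusion}\label{sec:conclusion}

Any valid cost-preserving version of the Dinitz--Garg--Goemans theorem needs an allowance of at least $3D/2$. This value is exact for instances of Rybin type, where the rounding gap determines the worst case. Nearly equal demands already approach it, although equal demands need only $D$.

We have not determined the optimal allowance outside the setting of Theorem~\ref{thm:upper}. For two demand values on arbitrary digraphs, it lies between $3D/2$ and $2D$. For arbitrary demands, we do not know whether any constant multiple of $D$ suffices.

\appendix

\section{Proof of Lemma~\ref{lem:residue}}\label{app:residue}

\paragraph{Terminals outside the group.}
The interval of a terminal belonging to a group $g'<g$ contains all upstream blocks of $g$ and is disjoint from its downstream blocks. For $g'>g$, and for $t_0$, the reverse holds. These terminals therefore contribute one common amount, which we call $\beta\cdot D$, to the excess on every upstream arc of $g$. They contribute a common amount $\beta'\cdot D$ on every downstream arc.

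\paragraph{Terminals of the group.}
Let $e$ be an arc of group $g$, and let $T_e$ be the set of terminals that belong to $g$ and whose intervals contain $e$. Their contribution to $X_e/D$ is
\[
\sum_{i\in T_e}y_i\;-\;\sum_{i\in T_e}\alpha_i\;-\;\frac1D\sum_{i\in T_e:\,d_i=D-1}(y_i-\alpha_i).
\]
The first term is an integer. The group has $q(q-1)$ terminals of demand $D-1$, so the last term has absolute value at most $q(q-1)/D<1/q$. It remains to compute $\sum_{i\in T_e}\alpha_i$ modulo one.

All terminals of a family have the same end blocks, and their total share is an integer. If $e$ lies in neither end block, then $T_e$ contains all of the family or none of it, and the family can be ignored. Note also that $\{1,\ldots,h\}$ contains exactly $b$ multiples of $q$.

Suppose that $e=(gq+m,h)$ is upstream. The relevant families are those created for block $gq+m$. By \eqref{eq:interval}, their members in $T_e$ are those with $\tau\leq h$. Family A contributes $h/q$. Families B and C, if present, contribute $b\cdot(1-m/q)+b\cdot m/q=b$ together. Hence,
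\[
\sum_{i\in T_e}\alpha_i\equiv\frac aq\pmod 1.
\]

Suppose that $e=(L+gq+m,h)$ is downstream. The relevant families are A of block $gq+m$, B of the same block if $m<q$, and C of block $gq+m-1$ if $m>1$. Their members in $T_e$ are those with $\tau>h$. Subtracting the members with $\tau\leq h$ from the integer totals gives
\[
\sum_{i\in T_e}\alpha_i\equiv-\left(\frac hq+b\cdot\Big(1-\frac mq\Big)+b\cdot\frac{m-1}q\right)\equiv-\frac{a-b}q\pmod1.
\]
The formula covers $m=q$ and $m=1$, because the term of the missing family is then zero. The two congruences prove the lemma. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The first step is the uncrossing familiar from ring loading \citep{SSW}, and the second is systematic sampling \citep{Madow}. We write $\fr(x)=x-\lfloor x\rfloor$.

\paragraph{Removing surrounded pairs.}
Suppose that $d_i=d_j$, that $I_j$ surrounds $I_i$, and that $\alpha_i,\alpha_j\in(0,1)$. Increase $\alpha_i$ and decrease $\alpha_j$ by $\min\{1-\alpha_i,\alpha_j\}$. This makes at least one of them integral, so the step can be repeated only finitely often. The final shares $\alpha'_i$ satisfy
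\begin{equation}\label{eq:uncross}
\sum_i\alpha_i'=\sum_i\alpha_i,\qquad
\sum_iK_i\alpha'_i\geq\sum_iK_i\alpha_i,\qquad
\sum_{i:\,e\in I_i}d_i\alpha'_i\leq\sum_{i:\,e\in I_i}d_i\alpha_i
\end{equation}
for every backbone arc $e$. Set $y_i=\alpha'_i$ whenever $\alpha'_i\in\{0,1\}$, and split the other terminals by demand into two classes, either of which may be empty.

Order each class by the first arcs of its intervals, breaking ties by the last arcs. No interval of a class surrounds another, so the last arcs are also in nondecreasing order. Let $e_0$ be an arc common to all intervals. If $e$ equals or precedes $e_0$, the intervals of a class that contain $e$ form a prefix of this order. If $e$ follows $e_0$, they form a suffix.

\paragraph{Rounding one class.}
Number the terminals of a class $1,\ldots,n$, and let $S_i=\alpha'_1+\cdots+\alpha'_i$, $S_0=0$, and $S=S_n$. For $\theta$ uniform on $[0,1)$, set
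\[
y_i=\lfloor\theta+S_i\rfloor-\lfloor\theta+S_{i-1}\rfloor\in\{0,1\}.
\]
Then $\mathbb E[y_i]=\alpha'_i$. Define $\bar\theta=\fr(-\theta-S)$, which almost surely equals $1-\fr(\theta+S)$. Almost surely, for all $0\leq m\leq n$,
\begin{equation}\label{eq:sampling}
\sum_{i\leq m}(y_i-\alpha'_i)=\theta-\fr(\theta+S_m)\leq\theta,
\qquad
\sum_{i>m}(y_i-\alpha'_i)=\fr(\theta+S_m)-\fr(\theta+S)\leq\bar\theta.
\end{equation}

\paragraph{Coupling the classes.}
Use a uniform offset $\theta_1$ for the first class and $\theta_2=\fr(\gamma/2-\theta_1)$ for the second. The latter is also uniform. By \eqref{eq:uncross}, the total shares of the two classes add up to $-\gamma$ modulo one. Hence,
\[
\theta_1+\theta_2\equiv\frac\gamma2
\quad\text{and}\quad
\bar\theta_1+\bar\theta_2\equiv-\frac\gamma2+\gamma=\frac\gamma2\pmod1.
\]
Both sums lie in $[0,2)$, so both are at most $1+\gamma/2$. All four offsets are nonnegative and both demands are at most $D$. Equations~\eqref{eq:uncross} and~\eqref{eq:sampling} therefore give, almost surely,
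\[
X_e(\vy)\leq\sum_{i:\,e\in I_i}d_i\cdot(y_i-\alpha'_i)\leq D\cdot\max\{\theta_1+\theta_2,\ \bar\theta_1+\bar\theta_2\}\leq\Big(1+\frac\gamma2\Big)\cdot D
\]
for every backbone arc $e$. By Lemma~\ref{lem:basic}, every selection of positive probability is $(1+\gamma/2)$-admissible. By \eqref{eq:uncross}, the expectation of $\sum_iK_i\cdot(y_i-\alpha_i)$ is nonnegative, so one of these selections is cost-preserving. \qed

\section{Proof of Theorem~\ref{thm:planar}}\label{app:planar}

We may assume $\lambda\geq1$. Choose $\omega\in(0,2-\sqrt3)$ and $\varepsilon>0$ with $\lambda\leq1+\omega-4\varepsilon$. Then
\[
\kappa=\frac{\omega^2-4\omega+1}4>0.
\]
Fix integers $q\geq\max\{2,1/\varepsilon,1/\kappa\}$ and $R\geq\max\{2,6/\varepsilon,2/\kappa\}$.

\subsection{The demands}

For $\xi\in[0,1]$ and $g\leq\omega$, define the window
\[
J(\xi,g)=[\,\xi g-\omega,\ \omega-(1-\xi)g\,].
\]
It has length $2\omega-g$, and $J(\xi,g')\subseteq J(\xi,g)$ whenever $g'\geq g$. For $u\in\R$, let $H(\xi,u)$ be the largest $g\leq\omega$ for which $J(\xi,g)$ meets $u+\Z$. The window $J(\xi,2\omega-1)$ has length one, and the windows are closed with endpoints continuous in $g$. Hence, the maximum exists and lies in $[2\omega-1,\omega]$.

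Let $\bar H(\xi)$ be the average of $H(\xi,u)$ over $u\in\{1/q,2/q,\ldots,1\}$. At most $q\cdot(2\omega-g)+1$ of these $q$ points satisfy $H(\xi,u)\geq g$. Therefore,
\begin{equation}\label{eq:mean}
\bar H(\xi)\leq2\omega-1+\int_{2\omega-1}^{\omega}\Big(2\omega-g+\frac1q\Big)\,\mathrm dg
\leq2\omega-1+\frac{1-\omega^2}2+\frac1q=-2\kappa+\frac1q\leq-\kappa.
\end{equation}

Take the ladder with terminals $t_0,\ldots,t_{Rq}$, uniform costs, all shares equal to $1/q$, and demands $d_i=1+\delta_i$. Here, $\delta_0=0$ and, for $i\geq1$,
\begin{equation}\label{eq:delta}
\delta_i=\frac{H(\xi_i,i/q)-\bar H(\xi_i)}R,
\qquad\text{where }\xi_i=\frac{\lceil i/q\rceil}R.
\end{equation}
Then $|\delta_i|\leq1/R$, so all demand ratios tend to one as $R$ grows, and $\lambda\cdot D\leq\lambda+2/R$. The $\delta_i$ sum to zero over each run of $q$ indices with the same $\xi_i$. Hence, over any prefix or suffix of the terminals, the sum of $\delta_i/q$ has absolute value at most $1/R$.

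\subsection{The positions of the selected terminals}

Suppose that some $\lambda$-admissible selection is cost-preserving. The total share is $R+1/q$, so it selects at least $R+1$ terminals. Unselecting a terminal does not increase any backbone load. There is thus a selection of exactly $R+1$ indices $i_0<i_1<\cdots<i_R$ whose prefix and suffix excesses are all at most $\lambda+2/R$. For $0\leq m\leq R$, define
\[
G_m=\delta_{i_0}+\cdots+\delta_{i_m},\qquad G=G_R,\qquad u_m=\frac{i_m}q-m.
\]
The prefix ending at $i_m$ and the suffix starting at $i_m$ give, respectively,
\begin{align*}
(m+1+G_m)-\Big(\frac{i_m+1}q+\frac1R\Big)&\leq\lambda+\frac2R,\\
\Big(R-m+1+G-G_m-\frac1R\Big)-\Big(R-\frac{i_m-1}q+\frac1R\Big)&\leq\lambda+\frac2R.
\end{align*}
Since $\lambda\leq1+\omega-4\varepsilon$ and $1/q+4/R\leq2\varepsilon$, these inequalities imply
\begin{equation}\label{eq:window}
G_m-\omega+2\varepsilon\leq u_m\leq\omega-(G-G_m)-2\varepsilon.
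\end{equation}
As $u_R\leq0$, the left inequality for $m=R$ gives $G\leq\omega$. Each of $|G|$, $|G_m|$, and $|G-G_m|$ is at most $(R+1)/R\leq2$. Thus, \eqref{eq:window} gives $|u_m|\leq3$, and consequently $|\xi_{i_m}-m/R|\leq3/R$ for $m\geq1$.

\subsection{The contradiction}

Let $E_m=G_m-(m/R)\cdot G$. Then
\begin{equation}\label{eq:E}
E_R=0,\qquad E_0=\delta_{i_0}\geq-\frac1R,\qquad |E_m-E_{m-1}|=\Big|\delta_{i_m}-\frac GR\Big|\leq\frac3R.
\end{equation}
We claim that, for $1\leq m\leq R$,
\begin{equation}\label{eq:drift}
|E_m|\leq\varepsilon\quad\Longrightarrow\quad E_{m-1}\leq E_m-\frac\kappa R.
\end{equation}
Indeed, put $\xi=\xi_{i_m}$. If $|E_m|\leq\varepsilon$, then $|G_m-\xi G|\leq\varepsilon+6/R\leq2\varepsilon$. Equation~\eqref{eq:window} now shows that $u_m\in J(\xi,G)$. Since $u_m\in i_m/q+\Z$ and $G\leq\omega$, we obtain $H(\xi,i_m/q)\geq G$. By \eqref{eq:mean} and~\eqref{eq:delta}, $\delta_{i_m}\geq(G+\kappa)/R$, which proves \eqref{eq:drift}.

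We now show by downward induction on $m$ that
\[
E_m\leq-\min\Big\{\frac{(R-m)\cdot\kappa}R,\ \varepsilon-\frac3R\Big\}.
\]
This holds for $m=R$. Suppose that it holds for some $m\geq1$, so that $E_m\leq0$. If $E_m\geq-\varepsilon$, then \eqref{eq:drift} gives the bound for $m-1$. Otherwise, \eqref{eq:E} gives $E_{m-1}\leq-\varepsilon+3/R$, which also suffices.

For $m=0$, the choice of $R$ yields $E_0\leq-\min\{\kappa,\varepsilon-3/R\}\leq-2/R$. This contradicts \eqref{eq:E}. Hence, no $\lambda$-admissible selection is cost-preserving, and $\lambda^*>\lambda$. \qed

\end{document}
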